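# LOGSPLINE SPECTRAL DENSITY ESTIMATION FOR NONLINEAR TIME SERIES: RATES UNDER MOMENT AND PROJECTIVE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the logspline spectral estimate, with about $J$ parameters and $T$ observations, for series whose martingale projections are summable and have a decay of order $p>0$, where $p$ is less than the order of the splines. Normality, linearity and mixing are not assumed. The estimate is compared with the logarithm of a realized spectral density, which is assumed to stay away from zero in probability. If the projections have $r$ moments, $2<r\le4$, then the $L_2$ error is $O_P((J/T)^{\theta}+J^{-p})$ with $\theta=1-2/r$, provided that $J\to\infty$ and $(J/T)^\theta\log T\to0$. This bound is attained in the worst case. Two moments suffice for $\theta=1/2$ when the conditional variances are bounded. For stationary ergodic series with $\theta=1/2$, we obtain a necessary and sufficient condition for the rate known in the Gaussian case.

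**Keywords.** Martingale approximation; nonlinear time series; polynomial splines; spectral density function; Whittle likelihood.

## 1. INTRODUCTION

Consider observations $X_0,\dots,X_{T-1}$ on a time series. When the series is stationary with summable autocovariances $\gamma(u)$, write
$$f(\lambda)=\frac1{2\pi}\sum_u\gamma(u)e^{-iu\lambda},\qquad \varphi=\log f .$$
The logspline estimate $\widehat\varphi$ maximizes Whittle's likelihood over a spline space of dimension about $J$. Kooperberg, Stone and Truong (1995) proved that
$$\|\widehat\varphi-\varphi\|=O_P\big(\sqrt{J/T}+J^{-p}\big).\tag{1}$$
They assumed a Gaussian linear process with $f>0$, coefficients satisfying $\sum|a_j||j|^p<\infty$ for some $p>1/2$, and $J^2=o(T^{1-\epsilon})$.

Huang and Su (2021) include spectral estimation in their theory of penalized splines. In the absence of a penalty, their general theorem also requires $p>1/2$ and $J^2=o(T)$. For Gaussian series, Comte (2001) obtained adaptive rates, and Golubev, Nussbaum and Zhou (2010) proved equivalence with a white noise model for smoothness above $1/2$. Non-Gaussian series have mostly been treated with other estimates. Neumann (1996) studied wavelet estimates under cumulant conditions. Liu and Wu (2010) and Kreiss, Leucht and Paparoditis (2024) studied lag-window estimates under the physical dependence measure of Wu (2005). Tang *et al.* (2021) proved consistency of Whittle posteriors, and Klüppelberg and Mikosch (1993) proved consistency of a normalized smoothed periodogram under infinite variance. Cumulant and physical dependence conditions restrict the memory of the volatility as well as that of the series itself.

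Our main theorem places no restriction on the memory of the volatility. We assume that the martingale projections of the series decay at order $p>0$. Their squares define a random function $f_T$, the realized spectral density, which does not depend on $J$ and is assumed to stay away from zero in probability. With four moments, $\widehat\varphi$ converges to $\log f_T$ at the rate in (1) whenever $J\to\infty$ and $J\log^2T=o(T)$. With $r\in(2,4)$ moments, and a larger power of the logarithm in the condition on $J$, the term $\sqrt{J/T}$ becomes $(J/T)^{1-2/r}$. We show that this loss does occur. Corollaries determine when (1) itself holds, and they contain the theorem of Kooperberg, Stone and Truong as a special case.

Several tools are borrowed. Summability of projections is Hannan's (1973) condition. The martingale approximation of the Fourier transform follows Wu and Shao (2007), Liu and Wu (2010) and Peligrad and Wu (2010). Block arguments for fewer than four moments are familiar from long-run variance estimation (Wu, 2009). Uniform bounds for spline projections were used in related problems by Stone (1990) and Huang (2003).

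## 2. STATEMENT OF RESULTS

### 2.1 *Preliminaries*

Set $\mathcal T=\{0,\dots,T-1\}$ and fix $p>0$. The law of the series may change with $T$. The numbers $r$ and $L$ and the sequence $\varepsilon_n\to0$ below do not.

CONDITION 1. *For $t\in\mathcal T$, $X_t=c+\sum_{j\in\mathbb Z}\xi_{t-j,j}$, where $c$ is a constant and each $\{\xi_{s,j}\}_{s\in\mathbb Z}$ is a martingale difference sequence for a common filtration $\{\mathcal F_s\}$. There are numbers $\alpha_j$ with*
$$\sum_{|j|\ge n}\alpha_j\le\varepsilon_n\quad(n\ge0),\qquad\sum_{|j|\ge n}\alpha_j^2\le Ln^{-2p}\quad(1\le n\le T),$$
*such that one of the following holds for all $s$ and $j$:*

(a) $\|\xi_{s,j}\|_{L^r}\le\alpha_j$, *where* $2<r\le4$; *in this case set* $\theta=1-2/r$;

(b) $E(\xi_{s,j}^2\mid\mathcal F_{s-1})\le\alpha_j^2$; *in this case set* $\theta=1/2$.

For a linear process $X_t=\sum a_jZ_{t-j}$ with martingale difference innovations, take $\xi_{s,j}=a_jZ_s$. For an adapted nonlinear process with constant $E(X_t\mid\mathcal F_{-\infty})$, take
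$$\xi_{s,j}=E(X_{s+j}\mid\mathcal F_s)-E(X_{s+j}\mid\mathcal F_{s-1}).\tag{2}$$

Define the *realized spectral density* and its logarithm by
$$f_T(\lambda)=\frac1{2\pi T}\sum_{s\in\mathcal T}|D_s(\lambda)|^2,\qquad D_s(\lambda)=\sum_j\xi_{s,j}e^{-ij\lambda},\qquad\varphi_T=\log f_T .$$

CONDITION 2. $1/\min_\lambda f_T(\lambda)=O_P(1)$.

We call the series stationary and ergodic if the sequence of vectors $(\xi_{s,j})_{j\in\mathbb Z}$, $s\in\mathbb Z$, has these properties. In that case $Ef_T=f$, by orthogonality of martingale differences. If also the law does not depend on $T$, the ergodic theorem and dominated convergence give
$$E\|f_T-f\|_\infty\le\sum_{j,j'}E\Big|\frac1T\sum_{s\in\mathcal T}\xi_{s,j}\xi_{s,j'}-E\xi_{0,j}\xi_{0,j'}\Big|\to0.\tag{3}$$
Condition 2 then holds whenever $f>0$.

For a linear process, with $\Psi(\lambda)=\sum a_je^{-ij\lambda}$,
$$f_T=\frac{\sigma_T^2}{2\pi}|\Psi|^2,\qquad\sigma_T^2=\frac1T\sum_{s\in\mathcal T}Z_s^2,\tag{4}$$
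so $\varphi_T$ differs from $\log|\Psi|^2$ only by a random constant.

### 2.2 *Polynomial Splines*

We use the spline spaces of Kooperberg, Stone and Truong. Divide $[0,\pi]$ into $K$ intervals $A_1,\dots,A_K$ of equal length, and fix integers $m>q\ge-1$ with $m+1>p$. Let $S$ consist of the functions that are polynomials of degree at most $m$ on each $A_v$ and, if $q\ge0$, have $q$ continuous derivatives. Let $J$ be the dimension of $S$. Then $J\sim K$, meaning that $J/K$ is bounded away from zero and infinity.

The model is the subspace $S^\circ$ on which $g'$ and $g'''$ vanish at $0$ and $\pi$. Functions on $[0,\pi]$ are extended to be even and $2\pi$-periodic.

CONDITION 3. $J\to\infty$ *and* $(J/T)^\theta\log T\to0$.

### 2.3 *Maximum Likelihood Estimation*

Let $\lambda_k=2\pi k/T$, and let $I(\lambda)=(2\pi T)^{-1}|\sum_{t\in\mathcal T}X_te^{-it\lambda}|^2$ be the periodogram. Set
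$$\langle u,u'\rangle_T=\frac1{T-1}\sum_{k=1}^{T-1}u(\lambda_k)\overline{u'(\lambda_k)},\qquad\|u\|_T^2=\langle u,u\rangle_T,\qquad\|u\|^2=\frac1\pi\int_0^\pi|u|^2 .$$
The log-likelihood of Kooperberg, Stone and Truong can be written as
$$\ell(g)=-\frac{T-1}2\langle g+Ie^{-g},1\rangle_T .$$
The estimate $\widehat\varphi$ is its maximizer over $S^\circ$. Set $\widehat\varphi=0$ if there is no unique maximizer.

### 2.4 *Rate of Convergence*

THEOREM 1. *Under Conditions 1–3, $\ell$ has a unique maximizer over $S^\circ$ with probability tending to one, $\|\widehat\varphi-\varphi_T\|_\infty=o_P(1)$, and*
$$\|\widehat\varphi-\varphi_T\|=O_P\big((J/T)^\theta+J^{-p}\big).$$

The choice $J\sim T^{\theta/(p+\theta)}$ gives the rate $T^{-p\theta/(p+\theta)}$, which equals $T^{-p/(2p+1)}$ when $\theta=1/2$. The next result shows that neither term in the bound can be reduced.

THEOREM 2. *Let $2<r\le4$ and $\theta=1-2/r$, and let $J$ satisfy Condition 3.*

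(i) *There is a sequence of stationary ergodic series, one for each $T$, that satisfies Conditions 1(a) and 2 and for which, with some $c>0$,*
$$\liminf_{T\to\infty}P\Big(\min_{b\in\mathbb R}\|\widehat\varphi-\varphi-b\|\ge c\{(J/T)^\theta+J^{-p}\}\Big)>0 .$$

(ii) *Given positive $\tau_T\to0$, there is a single stationary ergodic martingale difference sequence with $E|X_0|^r<\infty$ and $f>0$ for which $\min_b\|\widehat\varphi-\varphi-b\|$ is not $O_P(\tau_T(J/T)^\theta)$.*

In these examples $\varphi_T-\varphi$ is constant, so the lower bounds also apply to $\|\widehat\varphi-\varphi_T\|$. Thus four is the least number of moments for which Condition 1(a) guarantees the Gaussian rate. Theorem 2 concerns the logspline estimate and is not a minimax bound over all estimates.

In the corollaries, the law of the series does not depend on $T$.

COROLLARY 1. *Let the series be stationary and ergodic with $f>0$, and suppose Conditions 1 and 3 hold with $\theta=1/2$. Then (1) holds if and only if $\|f_T-f\|=O_P(\sqrt{J/T}+J^{-p})$.*

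For a linear process with independent innovations and four moments, (4) gives $\|f_T-f\|=O_P(T^{-1/2})$. This recovers the theorem of Kooperberg, Stone and Truong and extends it to all $p>0$ and to $J\log^2T=o(T)$.

Next let $X_t=H(e_t,e_{t-1},\dots)$ with independent, identically distributed $e_t$. Wu's dependence measure is $\delta_j=\|X_j-X_j^*\|_{L^r}$, where the star indicates that $e_0$ has been replaced by an independent copy.

COROLLARY 2. *Let $2<r\le4$. Suppose that $E|X_0|^r<\infty$, $\sum\delta_j<\infty$, $\sum_{j\ge n}\delta_j^2=O(n^{-2p})$ and $f>0$, and that Condition 3 holds with $\theta=1-2/r$. If $r=4$, then (1) holds. If $r<4$, $q\ge0$ and $\sum j\delta_j<\infty$, then*
$$\|\widehat\varphi-\varphi\|=O_P\big(\sqrt{J/T}+J^{-p}+T^{2/r-1}\big).$$

In the latter case the rate $T^{-p/(2p+1)}$ is attained as soon as $r\ge(4p+2)/(p+1)$. This threshold cannot be lowered, as the last corollary shows.

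COROLLARY 3. *Let $X_t=\sum a_jZ_{t-j}$ with independent, identically distributed $Z_t$. Suppose that $\sum|a_j|<\infty$, that $\sum_{|j|\ge n}a_j^2=O(n^{-2p})$ and that $\Psi$ has no zero. Let $J\to\infty$ and $J\log^2T=o(T)$. Then*
$$\min_b\|\widehat\varphi-\log|\Psi|^2-b\|=O_P\big(\sqrt{J/T}+J^{-p}\big)$$
*in each of the following cases:*

(i) $EZ_0=0$ *and* $0<EZ_0^2<\infty$;

(ii) *$P(|Z_0|>x)$ is regularly varying with index $-\kappa\in(-2,0)$, and $\sum|a_j||j|^\nu<\infty$ for some $\nu$ with $1/\kappa-1/2<\nu<p$.*

*In case (i) with $J\sim T^{1/(2p+1)}$, we have $\|\widehat\varphi-\varphi\|=O_P(T^{-p/(2p+1)})$ if and only if $P(|Z_0|>x)=O(x^{-(4p+2)/(p+1)})$.*

## 3. PROOFS

We first approximate $\varphi_T$ by a random spline. We then solve the likelihood equation near that spline by a deterministic argument, and bound the fluctuations of the periodogram. The lower bounds and the corollaries come last.

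Throughout, $T$ is large, and $a\lesssim b$ means $a\le Cb$ with $C$ independent of $T$. Let $\tilde A_v$ be the union of the $A_u$ with $|u-v|\le m+1$. Since $T/K\to\infty$, equivalence of norms on polynomials of degree $m$ gives
$$\|g\|_T^2\sim\|g\|^2\sim K^{-1}\sum_v\sup_{\tilde A_v}g^2,\qquad\sup_{A_v}|g'|\lesssim K\sup_{A_v}|g|,\qquad g\in S.\tag{5}$$

### 3.1 *The Bias*

LEMMA 1. *If $F$ is smooth, even and $2\pi$-periodic, there is a $g\in S^\circ$, depending linearly on $F$, such that $\sup_{A_v}|F-g|\lesssim K^{-m}\int_{\tilde A_v}|F^{(m+1)}|$ for all $v$.*

PROOF. A local quasi-interpolant (de Boor, 1978, Chapter XII) gives $g\in S$ satisfying this bound with the integral taken over the $A_u$ with $|u-v|\le m$. Let $e$ be the bound for $v=1$. The Taylor polynomial of $F$ at zero is even, so on $A_1$ the spline $g$ is within $Ce$ of an even polynomial of degree at most $m$.

After rescaling, the constraints at zero are fixed linear conditions on the first $m+1$ B-spline coefficients, and every even polynomial satisfies them. Projecting these coefficients onto the constraint subspace therefore changes them by at most $Ce$. This alters $g$ only on $A_1,\dots,A_{m+1}$. The endpoint $\pi$ is treated in the same way. □

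Define $D_s^K$ and $f_T^K$ as $D_s$ and $f_T$ were defined, but using only the lags $|j|<K$.

LEMMA 2. *Under Condition 1, $E\|f_T-f_T^K\|\lesssim K^{-p}$ and $E\|f_T-f_T^K\|_\infty\lesssim\varepsilon_K$. Under Conditions 1–3, there is a random $g\in S^\circ$ such that $\|g\|_\infty=O_P(1)$,*
$$\|\log f_T^K-g\|_\infty=o_P(1)\quad\text{and}\quad K^{-1}\sum_v\sup_{A_v}|\log f_T^K-g|^2=O_P(K^{-2p}).$$

PROOF. We have $\big||D_s|^2-|D_s^K|^2\big|\le2|D_s-D_s^K|\sum_j|\xi_{s,j}|$. The first two bounds follow from the Parseval and Schwarz inequalities. With Condition 2, they imply $1/\min f_T^K=O_P(1)$.

Let $c=(c_h)$ be the sequence of absolute values of the Fourier coefficients of $f_T^K$, and put $c_h'=|h|^{m+1}c_h$. Then $c_h\le T^{-1}\sum_s\sum_j|\xi_{s,j}\xi_{s,j+h}|$, where $|j|,|j+h|<K$. Since $|h|^{m+1}\lesssim|j|^{m+1}+|j+h|^{m+1}$, Young's inequality gives $E\|c\|_{\ell^1}\lesssim1$ and
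$$E\|c'\|_{\ell^2}\lesssim\Big(\sum_{|j|<K}|j|^{2m+2}\alpha_j^2\Big)^{1/2}\lesssim K^{m+1-p},\qquad E\|c'\|_{\ell^1}\lesssim\sum_{|j|<K}|j|^{m+1}\alpha_j=o(K^{m+1}).$$
The first estimate uses dyadic summation and $p<m+1$. For the second, split the sum at $|j|=\sqrt K$.

Set $F=\log f_T^K$. Then $F^{(m+1)}$ is a fixed linear combination of terms $(f_T^K)^{-l}\prod_{i=1}^l(f_T^K)^{(k_i)}$ with $\sum k_i=m+1$. Because $\prod|h_i|^{k_i}\le\sum|h_i|^{m+1}$, the Fourier coefficients of the product are dominated by $l$ times the convolution of $c'$ with $l-1$ copies of $c$. Hence
$$\|F^{(m+1)}\|=O_P(K^{m+1-p}),\qquad\|F^{(m+1)}\|_\infty=o_P(K^{m+1}),\qquad\|F\|_\infty=O_P(1).$$
Now apply Lemma 1, using the Schwarz inequality for the last assertion. □

### 3.2 *Existence and Uniqueness of the Estimate*

Let $\Pi$ be the orthogonal projection onto $S^\circ$ for $\langle\cdot,\cdot\rangle_T$. Let $\mathcal G_v$ consist of the functions $G$ on $[0,\pi]$ that vanish off $\tilde A_v$, satisfy $|G|\le1$, have Lipschitz constant at most $K$ on each $A_u$, and are continuous if $q\ge0$. For a real even function $u$, define
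$$|u|_v=K\sup_{G\in\mathcal G_v}|\langle G,u\rangle_T|,\qquad[u]_\infty=\max_v|u|_v,\qquad[u]_2^2=K^{-1}\sum_v|u|_v^2 .$$

LEMMA 3. (a) $\|\Pi u\|_\infty\lesssim[u]_\infty$ *and* $\|\Pi u\|_T\lesssim[u]_2$.

(b) *If $\eta\in S^\circ$, then $|\eta u|_v\lesssim|u|_v\sup_{\tilde A_v}|\eta|$. If also $\|\eta\|_\infty\le M$, then $|e^{-\eta}u|_v\le C_M|u|_v$.*

(c) *We have $|u|_v\le K\langle1_{\tilde A_v},|u|\rangle_T$. If $u\ge0$, then $K\langle1_{\tilde A_v},u\rangle_T\lesssim[u]_\infty$.*

PROOF. Start from the B-spline basis of $S$. Replace its first and last $m+1$ members by the combinations given by orthonormal bases of the two constraint subspaces. This yields a basis $\{B_j^\circ\}$ of $S^\circ$ in which each function is a bounded multiple of a member of some $\mathcal G_v$, with boundedly many functions for each $v$.

By the stability of B-splines and (5), the banded matrix $(K\langle B_i^\circ,B_j^\circ\rangle_T)$ has eigenvalues bounded away from zero and infinity. The entries of the inverse of such a matrix decay geometrically away from the diagonal, with constants depending only on the bandwidth and the eigenvalue bounds (Demko, Moss and Smith, 1984). The inverse is therefore bounded on $\ell^2$ and on $\ell^\infty$, which proves (a).

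For (b), note from (5) that multiplication by $\eta$ or by $e^{-\eta}$ maps $\mathcal G_v$ into the stated multiple of $\mathcal G_v$. The first part of (c) is immediate. For the second, each $\mathcal G_v$ contains a trapezoid that dominates $1_{A_v}$. □

LEMMA 4. *There is a $c_0>0$ with the following property. Let $g\in S^\circ$ and $Y=Ie^{-g}$, and suppose $\delta=[Y-1]_\infty\le c_0$. Then $\ell$ has a unique maximizer $\widehat\varphi$, and*
$$\|\widehat\varphi-g\|_\infty\lesssim\delta,\qquad\|\widehat\varphi-g-\Pi(Y-1)\|_T\lesssim\delta\,\|\Pi(Y-1)\|_T .$$

PROOF. The likelihood equation for $g+\eta$ is $\Pi(Ye^{-\eta}-1)=0$. Equivalently, $\eta=\Phi(\eta)$, where
$$\Phi(\eta)=\Pi(Y-1)-\Pi\{(Y-1)\eta\}+\Pi\{Y(e^{-\eta}-1+\eta)\}.$$
If $\|\eta\|_\infty\le1$, then $0\le e^{-\eta}-1+\eta\le\eta^2$. Since $Y\ge0$ and $[Y]_\infty\lesssim1$, Lemma 3 and (5) give
$$\|\Phi(\eta)\|_\infty\le C(\delta+\delta\|\eta\|_\infty+\|\eta\|_\infty^2),\qquad\|\Phi(\eta)-\Pi(Y-1)\|_T\le C(\delta+\|\eta\|_\infty)\|\eta\|_T .$$
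For small $c_0$, the map $\Phi$ sends the ball $\{\eta\in S^\circ:\|\eta\|_\infty\le2C\delta\}$ into itself. By Brouwer's theorem it has a fixed point there. The second inequality shows that this point satisfies $\|\eta\|_T\le2\|\Pi(Y-1)\|_T$, and then gives the asserted bound.

Finally, for every nonzero $\eta\in S^\circ$,
$$\langle Y\eta,\eta\rangle_T=\|\eta\|_T^2+\langle\Pi\{(Y-1)\eta\},\eta\rangle_T\ge(1-C\delta)\|\eta\|_T^2>0 .$$
Thus $\eta$ is nonzero at some frequency where $I>0$. Hence $\ell$ is strictly concave, and the solution found above is its unique maximizer. □

### 3.3 *The Variance*

We use the following inequality of Burkholder type (Pisier, 1975; Pinelis, 1994). Let $d_i$ be martingale differences with values in a space of functions on $T$ points, with norm $\|\cdot\|_*$. For $1\le\beta\le4$,
$$\Big\|\max_n\Big\|\sum_{i\le n}d_i\Big\|_*\Big\|_{L^\beta}\lesssim\Gamma\,\Big\|\Big(\sum_i\|d_i\|_*^2\Big)^{1/2}\Big\|_{L^\beta}.\tag{6}$$
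Here $\Gamma=1$ for a Hilbert norm and $\Gamma=\sqrt{\log T}$ for the maximum norm. The latter case holds because the maximum norm is within a constant factor of the $\ell^{\log T}$ norm, which is 2-smooth with a constant of order $\sqrt{\log T}$.

Divide $\mathcal T$ into consecutive blocks $Q$ of length $K$, the last possibly shorter. For a random sequence $x$, set
$$\mathcal E(x)=\frac1TE\Big\{\sum_Q\Big(\sum_{s\in Q}x_s^2\Big)^2\Big\}^{1/2}.$$

LEMMA 5. *Let $x_s$ and $y_s$ be martingale differences for a common filtration. Suppose that both satisfy (a), or both satisfy (b), of Condition 1 with $\alpha_j$ replaced by $1$. For an integer $d$, set*
$$N(\lambda)=\frac1T\sum_{0\le s<t<T}x_ty_s\cos\{(t-s+d)\lambda\}.$$
*Then, uniformly in $d$,*
$$E[N]_\infty\lesssim(K/T)^\theta\log T,\qquad E[N]_2\lesssim(K/T)^\theta .$$
*If $q\ge0$ and $|d|\le2K$, then also $E[N]_2\lesssim K/T+\{\mathcal E(x)\mathcal E(y)\}^{1/2}$.*

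PROOF. *Smoothing.* Put $n=T/K$ and $\omega(h)=\{1+n(1-e^{2\pi ih/T})\}^{-1}$. Write $|h|_T$ for the distance from $h$ to $T\mathbb Z$. Then
$$|\omega(h)|^{-2}=1+4n(n+1)\sin^2(\pi h/T)\ge1+|h|_T^2/K^2 .$$
Also $\omega'(h):=\omega(h+1)-\omega(h)$ satisfies $|\omega'(h)|\le2\pi|\omega(h)|/K$. Summing over a period, we get
$$\sum_h|\omega(h)|^2\lesssim K,\qquad\sum_h|\omega'(h)|^2\lesssim1/K.\tag{7}$$
Define
$$M(\lambda)=\frac1T\sum_{t\in\mathcal T}x_tV_t(\lambda),\qquad V_t(\lambda)=e^{-i(t+d)\lambda}\sum_{0\le s<t}y_s\,\omega(t-s+d)e^{is\lambda},$$
and $M_k=\operatorname{Re}M(\lambda_k)$. By the choice of $\omega$, we have $N(\lambda_k)=M_k+n(M_k-M_{k-1})$. Writing $G_k=G(\lambda_k)$ and summing by parts around the circle, we obtain
$$(T-1)\langle G,N\rangle_T=\sum_{k=0}^{T-1}\{G_k+n(G_k-G_{k+1})\}M_k-G_0N(0).$$

Let $G\in\mathcal G_v$. The factor in braces vanishes outside a set $\mathcal K_v$ of $O(T/K)$ indices. It is bounded, except that when $q=-1$ it may be of order $n$ on the set $\mathcal J_v\subset\mathcal K_v$ of $O(1)$ indices adjacent to knots. Take $\mathcal J_v$ to be empty if $q\ge0$. Then
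$$|N|_v\lesssim\frac KT\sum_{k\in\mathcal K_v}|M_k|+\sum_{k\in\mathcal J_v}|M_k|+\frac KT|N(0)|.$$
Each index belongs to boundedly many of the sets $\mathcal K_v$. Consequently
$$[N]_\infty\lesssim\max_k|M(\lambda_k)|+\frac KT|N(0)|,\qquad[N]_2\lesssim\|M\|_{L^2(\mu)}+\frac KT|N(0)|,\tag{8}$$
where $\mu$ is a nonrandom probability measure on $\{\lambda_0,\dots,\lambda_{T-1}\}$, uniform if $q\ge0$. By (6) with $\beta=1$ and the Schwarz and Doob inequalities,
$$E|N(0)|\lesssim T^{-1}E\Big\{\Big(\sum_tx_t^2\Big)^{1/2}\max_t\Big|\sum_{s<t}y_s\Big|\Big\}\lesssim1 .$$
For the first two assertions it now suffices to prove that
$$E\|M\|_*\lesssim\Gamma^2(K/T)^\theta\tag{9}$$
for both the maximum norm and the $L^2(\mu)$ norm. In either norm, multiplication by a function of modulus one is an isometry, and constants keep their size.

*Proof of (9) in case (b).* The function $V_t$ is $\mathcal F_{t-1}$-measurable. Two applications of (6), together with (7), give
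$$E\|TM\|_*^2\lesssim\Gamma^2\sum_tE\|V_t\|_*^2\lesssim\Gamma^4TK .$$

*Proof of (9) in case (a).* Let $Q$ be a block with first element $t_0$. For $t\in Q$,
$$\omega(t-s+d)=\omega(t_0-s+d)+\sum_{t_0\le\tau<t}\omega'(\tau-s+d).$$
It follows that
$$\max_{t\in Q}\|V_t\|_*\le\max_{t\in\mathcal T}\Big\|\sum_{s<t}y_s\omega(t_0-s+d)e^{is\cdot}\Big\|_*+\sum_{\tau\in Q}\max_{t\in\mathcal T}\Big\|\sum_{s<t}y_s\omega'(\tau-s+d)e^{is\cdot}\Big\|_* .$$
Each maximum on the right is that of a martingale. By (6), (7) and Minkowski's inequality, the left side has $L^r$ norm at most $C\Gamma(K^{1/2}+K\cdot K^{-1/2})\lesssim\Gamma K^{1/2}$.

Now apply (6) with $\beta=r/2$, then the subadditivity of $z\mapsto z^{r/4}$, and then the Schwarz inequality:
$$E\|TM\|_*^{r/2}\lesssim\Gamma^{r/2}\sum_QE\Big\{\Big(\sum_{t\in Q}x_t^2\Big)^{r/4}\max_{t\in Q}\|V_t\|_*^{r/2}\Big\}\lesssim\Gamma^r\,\frac TK\,K^{r/2}.$$
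This proves (9).

*The last assertion.* Here $\mu$ is uniform, so Parseval's identity gives $\|V_t\|_{L^2(\mu)}^2=\sum_{s<t}y_s^2|\omega(t-s+d)|^2$. Suppose that $t$ and $s$ lie in blocks whose indices are at cyclic distance $l$. Since $|d|\le2K$, we have $|\omega(t-s+d)|^2\lesssim(1+l)^{-2}$. Young's inequality yields
$$\sum_tx_t^2\|V_t\|_{L^2(\mu)}^2\lesssim\Big\{\sum_Q\Big(\sum_{t\in Q}x_t^2\Big)^2\Big\}^{1/2}\Big\{\sum_Q\Big(\sum_{s\in Q}y_s^2\Big)^2\Big\}^{1/2}.$$
The assertion follows from (8), (6) with $\beta=1$, and the Schwarz inequality. □

At the frequencies $\lambda_1,\dots,\lambda_{T-1}$ the constant in Condition 1 drops out of the periodogram. There we can write $I=|W+\rho|^2$, where
$$W(\lambda)=(2\pi T)^{-1/2}\sum_{s\in\mathcal T}D_s^K(\lambda)e^{-is\lambda},\qquad\rho=(2\pi T)^{-1/2}\sum_jU_j,$$
$$U_j(\lambda)=\sum_s\chi_{s,j}\,\xi_{s,j}e^{-i(s+j)\lambda},\qquad\chi_{s,j}=1(s+j\in\mathcal T)-1(s\in\mathcal T,\ |j|<K).$$

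LEMMA 6. *Under Conditions 1 and 3, $\|\rho\|_T=O_P(\sqrt{K/T}+K^{-p})$ and $[|\rho|^2]_\infty=o_P(1)$.*

PROOF. The number of $s$ with $\chi_{s,j}\ne0$ is at most $2K$ if $|j|<K$, and is $T$ otherwise. For fixed $s$, each residue class modulo $T$ contains at most two $j$ with $\chi_{s,j}\neq0$. Orthogonality in $s$ and Parseval's identity therefore give
$$E\|\rho\|_T^2\lesssim T^{-1}\sum_{s,j}\chi_{s,j}^2\alpha_j^2\lesssim K/T+K^{-2p}.$$

For the second assertion, use the seminorm $\|u\|_\circ=\max_v(K\langle1_{\tilde A_v},|u|^2\rangle_T)^{1/2}$. By Lemma 3(c), it is equivalent to $[|u|^2]_\infty^{1/2}$. If $|j|<K$, then (6) gives $E\|U_j\|_\circ\lesssim\alpha_j\sqrt{K\log T}$.

If $|j|\ge K$, then $|U_j|^2/T$ is the sum of the constant $T^{-1}\sum_{t\in\mathcal T}\xi_{t-j,j}^2$ and $2\alpha_j^2$ times a function covered by Lemma 5. Hence $E\|U_j\|_\circ\lesssim\alpha_j\sqrt T$. Summing over $j$, we obtain $E\|\rho\|_\circ\lesssim\sqrt{(K/T)\log T}+\varepsilon_K\to0$. □

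PROOF OF THEOREM 1. Expanding the square gives $|W|^2=f_T^K+N$, where
$$N(\lambda)=\frac1{\pi T}\sum_{|j|,|j'|<K}\ \sum_{0\le s<t<T}\xi_{t,j}\xi_{s,j'}\cos\{(t-s+j-j')\lambda\}.\tag{10}$$
By Lemma 5 and the summability of $\alpha_j$,
$$[N]_\infty=o_P(1),\qquad[N]_2=O_P((K/T)^\theta).$$
In particular, $[|W|^2]_\infty=O_P(1)$.

Put $R=I-|W|^2$, so that $|R|\le2|W||\rho|+|\rho|^2$. By Lemma 3(c) and the Schwarz inequality,
$$|R|_v\lesssim\big([|W|^2]_\infty^{1/2}+[|\rho|^2]_\infty^{1/2}\big)\big(K\langle1_{\tilde A_v},|\rho|^2\rangle_T\big)^{1/2}.$$
Lemma 6 now gives $[R]_\infty=o_P(1)$ and $[R]_2=O_P(\sqrt{K/T}+K^{-p})$.

Take $g$ from Lemma 2 and put $Y=Ie^{-g}$. Then
$$Y-1=(f_T^Ke^{-g}-1)+e^{-g}(N+R).$$
Lemmas 2 and 3 show that $[Y-1]_\infty=o_P(1)$ and $[Y-1]_2=O_P([N]_2+\sqrt{K/T}+K^{-p})$. These bounds hold although $g$ is random, because Lemma 3(b) is deterministic.

Lemma 4 gives existence and uniqueness with probability tending to one, together with $\|\widehat\varphi-g\|_\infty=o_P(1)$ and $\|\widehat\varphi-g\|\lesssim[Y-1]_2$. By Lemma 2 and Condition 2, $\|g-\varphi_T\|_\infty=o_P(1)$ and $\|g-\varphi_T\|=O_P(K^{-p})$. Hence
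$$\|\widehat\varphi-\varphi_T\|=O_P\big([N]_2+\sqrt{J/T}+J^{-p}\big).\tag{11}$$
Since $\theta\le1/2$, the theorem follows. □

### 3.4 *The Lower Bounds*

PROOF OF THEOREM 2. Let $X_t=\sigma_t\epsilon_t$, where the $\epsilon_t$ are independent random signs, independent of a stationary ergodic sequence with $\sigma_t\ge1$ and $E\sigma_t^r\le2$. Take $\mathcal F_s$ to be generated by the whole sequence $\sigma$ and by the signs up to time $s$. Conditions 1(a) and 2 hold, $f$ and $f_T$ are constant, and $\rho=0$.

Put $\bar I=\langle I,1\rangle_T$. Since $I=f_T+N$, Lemma 3(a) gives $|\bar I-f_T|\lesssim[N]_\infty=o_P(1)$. Thus $\bar I=O_P(1)$ and $[I/\bar I-1]_\infty=o_P(1)$. Let $\Pi_0$ be the projection onto the orthogonal complement of the constants in $S^\circ$. Lemma 4 with $g=\log\bar I$ yields
$$\min_b\|\widehat\varphi-b\|_T\ge\{1-o_P(1)\}\|\Pi_0I\|_T/\bar I.\tag{12}$$

Write $c_h(\lambda)=\cos h\lambda$. Then
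$$\Pi_0I=(\pi T)^{-1}\sum_{s<t}\sigma_s\sigma_t\epsilon_s\epsilon_t\,\Pi_0c_{t-s}.$$
For $1\le h\le K$ we have $\|c_h\|_T^2=1/2+O(1/T)$ and $\langle c_h,1\rangle_T=O(1/T)$. By Lemma 1, $c_h$ is uniformly within $C(h/K)^{m+1}$ of $S^\circ$. Hence $\|\Pi_0c_h\|_T\ge1/2$ for $1\le h\le c_1K$, where $c_1>0$ is a small constant.

On the event that $\sigma_t\ge H$ at $K$ consecutive times in $\mathcal T$, it follows that
$$E(\|\Pi_0I\|_T^2\mid\sigma)\gtrsim H^4K^2/T^2 .$$
For a Hilbert-valued Rademacher chaos of order two, the fourth moment of the norm is at most $81$ times the square of the second moment (de la Peña and Giné, 1999, Section 3.2). By the Paley–Zygmund inequality, on that event
$$P\big(\|\Pi_0I\|_T\ge cH^2K/T\mid\sigma\big)\ge1/324.\tag{13}$$

Let each integer time be marked independently with probability $1/T$. Let $b_t^{(T)}$ indicate that one of $t-K+1,\dots,t$ is marked, so that $Eb_t^{(T)}\le K/T$. With probability at least $1-e^{-1/2}$, the variable $b_t^{(T)}$ equals one at $K$ consecutive times in $\mathcal T$.

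Take $\sigma_t^r=1+(T/K)b_t^{(T)}$ and $H=(T/K)^{1/r}$. Then $H^2K/T=(K/T)^\theta$. By (5), (12) and (13), the error is at least a constant multiple of $(J/T)^\theta$ with probability bounded away from zero.

For the bias term, take $X_t=Z_t+h^{-p}Z_{t-h}$ with independent standard normal $Z_t$ and $h=M_0K$, where $M_0$ is a large fixed integer. Conditions 1(a) and 2 hold, and
$$\varphi=-\log2\pi+2h^{-p}c_h+O(h^{-2p}).$$
By (5), every $g\in S$ has total variation at most $CK\|g\|$. Integration by parts gives $|\int_0^\pi gc_h|\lesssim\|g\|/M_0$. For large $M_0$, the distance from $c_h$ to $S$ is therefore at least $1/2$, and the distance from $\varphi$ to $S$ is at least a constant multiple of $J^{-p}$. For each $T$, use the example that corresponds to the larger of $(J/T)^\theta$ and $J^{-p}$. This proves (i).

For (ii), choose increasing $T_i$ with $\tau_{T_i}\le4^{-i}$, and let $K_i$ be the corresponding values of $K$. Using independent sets of marks, put
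$$\sigma_t^r=1+\sum_{i\ge1}2^{-i}(T_i/K_i)\,b_t^{(T_i)}.$$
This sequence is a stationary function of an independent, identically distributed sequence, so it is ergodic, and $E\sigma_t^r\le2$. At $T=T_i$ apply (12) and (13) with $H^r=2^{-i}T_i/K_i$. With probability bounded away from zero, the error is at least $c2^{-i}(K_i/T_i)^\theta$, which proves (ii). □

### 3.5 *Proofs of the Corollaries*

PROOF OF COROLLARY 1. By (3), Condition 2 holds, and $\|\varphi_T-\varphi\|$ lies between two fixed positive multiples of $\|f_T-f\|$ with probability tending to one. Apply Theorem 1 and the triangle inequality. □

PROOF OF COROLLARY 2. Use (2) with the filtration generated by the $e_t$. Jensen's inequality gives
$$\|\xi_{s,j}\|_{L^r}\le\delta_j,\qquad\|\xi_{s,j}-\xi_{s,j}^*\|_{L^r}\le2\delta_{s+j}\quad(s\ge0).$$
Thus Conditions 1(a) and 2 hold.

Put $\Delta_j=\sum_{i\ge j}\delta_i$. The projection of $\xi_{s,j}\xi_{s,j'}$ on the innovation at time $s-i$ has $L^{r/2}$ norm at most $2(\delta_{i+j}\delta_{j'}+\delta_j\delta_{i+j'})$. For each $i$ these projections are martingale differences in $s$. Applying (6) and summing over $i\ge0$, we get
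$$\Big\|\sum_{s=0}^{n-1}(\xi_{s,j}\xi_{s,j'}-E\xi_{0,j}\xi_{0,j'})\Big\|_{L^{r/2}}\lesssim n^{2/r}(\Delta_j\delta_{j'}+\delta_j\Delta_{j'}).\tag{14}$$

Suppose $r=4$. By (14), each of the fewer than $4K$ Fourier coefficients of $f_T^K-Ef_T^K$ has $L^2$ norm $O(T^{-1/2})$. Together with Lemma 2, this gives $\|f_T-f\|=O_P(\sqrt{K/T}+K^{-p})$, and Corollary 1 applies.

Suppose $r<4$ and $\sum j\delta_j<\infty$, so that $\sum\Delta_j<\infty$. Summing (14) over $j$ and $j'$ gives $\|f_T-f\|_\infty=O_P(T^{2/r-1})$. Next, center the block sums in the definition of $\mathcal E$, and bound the $\ell^2$ norm of the centered sums by their $\ell^{r/2}$ norm. By (14),
$$\mathcal E(\xi_{\cdot,j})\lesssim\delta_j^2\sqrt{K/T}+\delta_j\Delta_jT^{2/r-1}.$$
Since $\sum_j(\delta_j\Delta_j)^{1/2}<\infty$, the last assertion of Lemma 5, applied to (10), gives $E[N]_2\lesssim\sqrt{K/T}+T^{2/r-1}$. The result follows from (11). □

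PROOF OF COROLLARY 3. In case (i), Conditions 1(b) and 2 hold, so the bound follows from Theorem 1 and (4).

For the final assertion, put $\beta=(2p+1)/(p+1)\in(1,2)$. By Corollary 1 and (4), the stated rate holds if and only if
$$\sum_{s\in\mathcal T}(Z_s^2-EZ_0^2)=O_P(T^{1/\beta}).$$
This is equivalent to $P(Z_0^2>y)=O(y^{-\beta})$, by the following classical argument. Given the tail bound, truncate $Z_s^2$ at $MT^{1/\beta}$. The truncation has an effect with probability $O(M^{-\beta})$. For fixed $M$, it shifts the mean of the sum by $O(T^{1/\beta})$ and leaves a variance $O(T^{2/\beta})$. Conversely, symmetrization and Lévy's inequality give $\max_{s\in\mathcal T}|Z_s^2-Z_s'^2|=O_P(T^{1/\beta})$ for an independent copy $Z'$. Hence $TP(|Z_0^2-Z_0'^2|>MT^{1/\beta})$ is bounded for some $M$, and the tail bound follows.

In case (ii), choose $b_T$ with $TP(|Z_0|>b_T)\to1$, and choose $0<\kappa_1<\kappa_2<\kappa$ with $(2-\kappa_2)/(2\kappa_1)\le\nu$. The theorems of Potter and Karamata (Bingham, Goldie and Teugels, 1987, Sections 1.5–1.6) give, for $u\ge1$,
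$$TP(|Z_0|>ub_T)\lesssim u^{-\kappa_2},\qquad TE(Z_0^2;|Z_0|\le ub_T)\lesssim b_T^2u^{2-\kappa_2}.$$
Fix $M>1$ and define
$$x_j=Mb_T\max(1,|j|/T)^{1/\kappa_1},\qquad Z_{s,j}=Z_s1(|Z_s|\le x_j),\qquad\xi_{s,j}=\frac{\sqrt T}{b_T}a_j(Z_{s,j}-EZ_{s,j}).$$
This array satisfies Condition 1(b) with $\alpha_j=CM|a_j|\max(1,|j|/T)^\nu$. The square-sum bound for $n\le T$ follows by dyadic summation, since $\nu<p$.

The probability that $Z_{t-j,j}\ne Z_{t-j}$ for some $t\in\mathcal T$ and some $j$ is at most
$$\sum_sP(|Z_0|>x_{(|s|-T)_+})\lesssim M^{-\kappa_2}.$$
Outside this event, the series defining $X_t$ converges absolutely, and $\sum_j\xi_{t-j,j}$ equals $\sqrt TX_t/b_T$ up to a constant that does not depend on $t$. The two logspline estimates then differ by a constant.

For the array,
$$f_T^K=\frac{\zeta_T}{2\pi}\Big|\sum_{|j|<K}a_je^{-ij\lambda}\Big|^2,\qquad\zeta_T=b_T^{-2}\sum_{s\in\mathcal T}(Z_{s,0}-EZ_{s,0})^2\ge\frac{(\max_{s\in\mathcal T}|Z_{s,0}|-|Z_{0,0}|)^2}{2b_T^2}.$$
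For $0<z<M$, we have $P(\max_{s\in\mathcal T}|Z_{s,0}|\le zb_T)\to\exp(M^{-\kappa}-z^{-\kappa})$. Therefore $1/\zeta_T=O_P(1)$. The first part of Lemma 2 now shows that Condition 2 holds and that
$$\|\varphi_T-\log|\Psi|^2-\log(\zeta_T/2\pi)\|=O_P(K^{-p}).$$
Apply Theorem 1 to the array, and then let $M\to\infty$. □
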